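# Small Ideal Formulations of Disjunctive Constraints with Junction Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ideal mixed-integer programming (MIP) formulations of combinatorial disjunctive constraints (CDCs) that admit junction trees. For $d$ index sets of size at most $k$, we construct an independent branching formulation with $\log_2 d+O(k^2+k^2\log\log d/\log k)$ binary variables, compared with the earlier general bound of $d-1$. We prove that independent branching can require $\log_2 d+\Omega(k^2)$ binary variables. For generalized special ordered sets ($\mathrm{SOS}\,k$), we improve the earlier independent branching bound by a term of order $\log k$, and show that no larger order is possible. Outside that framework, we obtain a small ideal formulation of $\mathrm{SOS}\,k$ whose number of binary variables is within $\log_2\log_2 k+O(1)$ of the minimum.

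## 1 Introduction

Disjunctive programming, developed by Balas [3], concerns optimization over unions of polyhedra. A union of polytopes can be modeled through multipliers on their vertices. Let $\mathcal S$ be a collection of $d$ nonempty sets with union $J$, and let $\Delta^J$ be the standard simplex in $\mathbb R^J$. The associated *combinatorial disjunctive constraint* is

$$\lambda\in \mathrm{CDC}(\mathcal S):=\bigcup_{S\in\mathcal S}Q(S),\qquad Q(S):=\{\lambda\in\Delta^J:\lambda_v=0\ \text{for all } v\notin S\}.$$

A MIP formulation is *ideal* if the vertices of its linear relaxation satisfy the integrality conditions. It is *non-extended* if $\lambda$ contains all of its continuous variables. When $\mathcal S$ is *irredundant*, meaning that no member contains another, at least $\lceil\log d\rceil$ binary variables are needed [9, Proposition 1]. Logarithms are in base 2 unless indicated otherwise.

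The embedding formulations of Vielma [13] attain this number, but they may have many inequalities. The *independent branching* (IB) framework of Vielma and Nemhauser [14] controls both quantities, since it uses two inequalities per binary variable. Huchette and Vielma [9] showed that minimizing the size of a pairwise IB formulation amounts to covering a conflict graph with the fewest bicliques.

Lyu, Hicks and Huchette [12] proved that every CDC admitting a junction tree has such a formulation with at most $d-1$ binary variables. They also considered the constraint $\mathrm{SOS}\,k(N)$, a generalization of the special ordered sets of Beale and Tomlin [4]. Its index sets are the $d=N-k+1$ intervals of length $k$ in $\{1,\dots,N\}$. For this constraint they obtained

$$\lceil\log d\rceil+k-2 \tag{1}$$

binary variables, improving a bound in [9].

**Our contributions**

1. If $\mathcal S$ admits a junction tree and its sets have at most $k$ elements, we find in polynomial time an ideal, non-extended formulation with
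$$t\le \lceil\log d\rceil+O\Big(k^2+k^2\,\frac{\log\log d}{\log k}\Big)$$
binary variables and $2t$ inequalities (Theorem 1). For fixed $k$, this is $(1+o(1))\log d$.
2. We construct CDCs with junction trees for which every pairwise IB formulation has at least $\log d+k^2/60$ binary variables (Theorem 2). The worst case is therefore $\log d+\Theta(k^2)$ when $k^{3/2}\log k\le\log d\le k^{O(1)}$.
3. We improve (1) to $\log d+k-0.138\log k+O(1)$ for $d\ge k$. We also prove the lower bound $\log d+k-\log k-2$ for pairwise IB formulations (Theorem 3).
4. We give an ideal, non-extended formulation of $\mathrm{SOS}\,k(N)$ with $\log d+\log\log k+O(1)$ binary variables and $O(k\log k+\log d)$ inequalities (Theorem 4). Thus the term $k$ in (1) drops to $\log\log k$, at the cost of a factor $O(\log k)$ in the number of inequalities.

The closest later work is by Lyu and Hicks [11]. They bound the biclique cover number by the edge-ranking number of the junction tree, assuming that each index belongs to at most two sets. In general their bound remains $d-1$. Sampling arguments in the style of Alon [1] give bounds of the form $k^{O(1)}\log|J|$, in which the width multiplies the logarithm.

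Our upper bound follows the outline of [12], in which bicliques are first generated and then merged greedily. Splitting a tree while balancing both size and boundary is a technique from hypercube embeddings [5, 8]. Describing a vertex by a position and by the levels of a few of its neighbors is the idea behind the adjacency labels of Gavoille and Labourel [7].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $[a,b]$ for an interval of integers. An index *occurs* in a subcollection of $\mathcal S$ if it belongs to one of its members.

**Definition 1 (junction trees).** A *junction tree* of $\mathcal S$ is a tree with vertex set $\mathcal S$ in which the sets containing any given index form a subtree.

**Definition 2 (conflict graphs and biclique covers).** Two indices, possibly equal, are *compatible* if some member of $\mathcal S$ contains both. Otherwise they *conflict*. The *conflict graph* has vertex set $J$ and the conflicting pairs as edges. A *biclique* is a pair $\{A,B\}$ of subsets of $J$, possibly empty, such that each index in $A$ conflicts with each index in $B$. We denote by $\operatorname{bc}(\mathcal S)$ the least number of bicliques that cover all edges.

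**Proposition 1 ([9, Theorem 3], [12, Theorem 1 and Corollary 1]).** *Suppose that $\mathcal S$ admits a junction tree. For every biclique cover $\{\{A^j,B^j\}\}_{j=1}^t$, the system*

$$\lambda\in\Delta^J,\qquad \sum_{v\in A^j}\lambda_v\le z_j,\qquad \sum_{v\in B^j}\lambda_v\le 1-z_j,\qquad z_j\in\{0,1\}\qquad(j\in[t]) \tag{2}$$

*is an ideal formulation of $\mathrm{CDC}(\mathcal S)$. Every pairwise IB formulation arises from a biclique cover in this way.*

**Proposition 2 ([14]).** *For $R\ge2$, the conflict graph of $\mathrm{SOS}\,2(R)$, whose edges are the pairs of integers in $[R]$ that differ by at least 2, can be covered by $\lceil\log(R-1)\rceil$ bicliques.*

We also use the standard description of covers by subcubes; see [10]. Given a cover by $t$ bicliques, put

$$C_v:=\{z\in\{0,1\}^t: z_j=1\text{ if }v\in A^j,\ z_j=0\text{ if }v\in B^j\}.$$

Then $u$ and $v$ conflict if and only if $C_u\cap C_v=\emptyset$. The codimension of $C_v$ is the number of bicliques containing $v$.

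## 3 Junction Trees and Orderings of the Index Sets

In this section and the next, $\mathcal S$ has $d\ge2$ sets of size at most $k$, where $k\ge2$, and $\mathcal T$ is a junction tree of $\mathcal S$. We arrange the sets on a line so that few indices are spread widely near any one location.

For $\mathcal R\subseteq\mathcal S$, the *boundary* $\partial\mathcal R$ consists of the indices that occur both in $\mathcal R$ and in $\mathcal S\setminus\mathcal R$.

**Lemma 1.** *Let the members of $\mathcal R\subseteq\mathcal S$ have nonnegative weights with total $\omega>0$, none exceeding $\omega/2$. Then $\mathcal R$ can be split into two parts, each of weight at least $\omega/3$, such that at most $k$ indices occur in both.*

*Proof.* Give weight zero to the sets outside $\mathcal R$, and let $Z$ be a weighted centroid of $\mathcal T$. Call $\{Z\}$ and the components of $\mathcal T-Z$ pieces. Each piece has weight at most $\omega/2$.

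If some piece has weight at least $\omega/3$, take it alone. Otherwise, collect pieces until their weight first reaches $\omega/3$. In both cases the chosen weight lies between $\omega/3$ and $2\omega/3$, and we split $\mathcal R$ accordingly. An index occurring in two different pieces belongs to $Z$. ∎

**Lemma 2.** *If $|\mathcal R|\ge2$ and $|\partial\mathcal R|\le12k$, then $\mathcal R$ can be split into two parts, each with at least $|\mathcal R|/6$ members and with boundary of size at most $12k$.*

*Proof.* If $|\partial\mathcal R|\le11k$, apply Lemma 1 with unit weights.

Otherwise $|\mathcal R|\ge12$. Assign each index of $\partial\mathcal R$ to one member of $\mathcal R$ containing it, and weight each member by the number of indices assigned to it. Lemma 1 splits $\mathcal R$ into $\mathcal P_1$ and $\mathcal P_2$, where $|\mathcal P_1|\ge|\mathcal P_2|$. Apply Lemma 1 again, with unit weights, to split $\mathcal P_1$ into $\mathcal P'$ and $\mathcal P''$. Name these so that $\mathcal P'$ has at least as many assigned indices as $\mathcal P''$.

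Take the parts $\mathcal P'$ and $\mathcal P''\cup\mathcal P_2$. Each has at least $|\mathcal R|/6$ members. The share of $\partial\mathcal R$ assigned to $\mathcal P'$ is between $1/6$ and $2/3$, so each part has at most $10k$ assigned indices. A boundary index of a part either is assigned to that part or occurs in both parts. At most $2k$ indices occur in both. ∎

Suppose that the sets are placed at positions $0,\dots,d-1$. Let $a(v)$ and $b(v)$ be the first and last positions at which $v$ occurs. The *scale* of $v$ is

$$\sigma(v):=\lceil\log(b(v)-a(v)+1)\rceil .$$

For $j\ge0$, *cell $c$ of level $j$* is the interval of positions $[c2^j,(c+1)2^j-1]$.

**Proposition 3.** *Let $r:=156k$. There is an ordering of $\mathcal S$, computable in polynomial time, such that for every $j\ge0$, at most $r$ indices of scale at least $j$ occur in any cell of level $j$.*

*Proof.* Starting from $\mathcal S$, whose boundary is empty, apply Lemma 2 recursively until all groups are singletons. Order the sets by the leaves of the resulting binary tree, so that every group occupies an interval.

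The claim is clear for $j=0$. It is also clear if $d\le2^{j-1}$, since then no index has scale at least $j$. In the remaining case, the maximal groups with at most $2^{j-1}$ members partition $\mathcal S$. Each has more than $2^j/12$ members, so a cell of level $j$ meets at most 13 of them.

An index of scale at least $j$ spans more than $2^{j-1}$ positions. It therefore lies in the boundary of every such group in which it occurs. This gives at most $13\cdot12k$ indices. ∎

## 4 Small Biclique Covers of Constraints with Junction Trees

**Theorem 1.** *A biclique cover of the conflict graph of $\mathcal S$ with*

$$t\le\lceil\log d\rceil+O\Big(k^2+k^2\,\frac{\log\log d}{\log k}\Big)$$

*members can be computed in polynomial time. Hence $\mathrm{CDC}(\mathcal S)$ has an ideal, non-extended formulation with $t$ binary variables and $2t$ inequalities besides $\lambda\in\Delta^J$ and variable bounds.*

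The proof has three steps. Proposition 4 covers the conflicts between distant indices with a Gray code. Proposition 5 covers the other conflicts with a large family of bicliques. Proposition 6 shows that this family can be merged into few bicliques.

Fix the ordering of Proposition 3. Put $h:=\lceil\log d\rceil$ and $c_j(v):=\lfloor a(v)/2^j\rfloor$. If $j\ge\sigma(v)$, then $v$ occurs only in cells $c_j(v)$ and $c_j(v)+1$ of level $j$.

Call $u$ and $v$ *close* if $|c_j(u)-c_j(v)|\le1$ for $j=\max\{\sigma(u),\sigma(v)\}$. The same inequality then holds for every larger $j$. Compatible indices are close, because they occur in a common cell.

**Proposition 4.** *There are $h$ bicliques that cover all pairs that are not close.*

*Proof.* Label the positions by the $h$-bit reflected Gray code. For $i\in[h]$, let $A^i$ consist of the indices that occur only at positions with $i$-th bit 1. Define $B^i$ in the same way with bit 0. Then $\{A^i,B^i\}$ is a biclique.

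Suppose that $u$ and $v$ are not close, and let $j=\max\{\sigma(u),\sigma(v)\}$. The leading $h-j$ bits of a label form the Gray code of the number of its level-$j$ cell. Each of $u,v$ occurs in one cell or in two consecutive cells, and they have no cell in common. The codes of their cells thus form two disjoint subcubes of $\{0,1\}^{h-j}$. Some coordinate is fixed to opposite values on these subcubes, and its biclique covers $uv$. ∎

We next color the indices. At most $r$ indices have a given scale $j$ and a given value of $c_j$. Number them by $\iota(v)\in[0,r-1]$, and put

$$\phi(v):=3r\,\sigma(v)+r\,\big(c_{\sigma(v)}(v)\bmod 3\big)+\iota(v).$$

All colors are less than $M:=3r(h+1)$, and $\phi(v)\ge3rj$ if and only if $\sigma(v)\ge j$. Moreover,

$$u\ne w,\ \ \phi(u)=\phi(w)\quad\Longrightarrow\quad \sigma(u)=\sigma(w)=:j\ \text{ and }\ |c_j(u)-c_j(w)|\ge3. \tag{3}$$

Define

$$F(v):=\{\phi(w): w\text{ is compatible with }v,\ \phi(w)\ge\phi(v)\}.$$

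This set contains $\phi(v)$. Applying Proposition 3 to two cells of level $\sigma(v)$ gives $|F(v)|\le2r$.

Let $q:=\lfloor\sqrt r\rfloor$ and $\ell:=\lceil\log_qM\rceil$. Divide $[0,q^\ell-1]$ recursively into $q$ equal intervals, down to singletons. We call the nodes of the resulting $q$-ary tree *blocks*. A *run* of a block $P$ is a nonempty union of consecutive children of $P$, other than $P$ itself. A run determines $P$, which we call its *parent*. Each block has at most $q^2\le r$ runs, and each color lies in $\ell$ blocks that have children.

The *list* $\mathcal L(v)$ is formed as follows. In every block that meets $F(v)$, take the maximal runs disjoint from $F(v)$, and keep those whose elements exceed $\phi(v)$.

**Lemma 3.** *We have $|\mathcal L(v)|\le4r\ell$. Every color $\gamma>\phi(v)$ outside $F(v)$ belongs to a run in $\mathcal L(v)$.*

*Proof.* Each listed run is next to a child of its parent that meets $F(v)$. At each of the $\ell$ depths there are at most $|F(v)|$ such children, and each is next to at most two listed runs. This proves the bound.

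Now take the smallest block that contains $\gamma$ and meets $F(v)$. Its child containing $\gamma$ is disjoint from $F(v)$, and so lies in a maximal run disjoint from $F(v)$. That run is an interval containing $\gamma$ but not $\phi(v)$, so it is listed. ∎

The *level* of a run $K$ is $\lfloor(\max K)/(3r)\rfloor$. For a run $K$ of level $j$ and an integer $c$, define

$$A(K,c):=\{u:\phi(u)\in K,\ c_j(u)=c\},\qquad B(K,c):=\{v:K\in\mathcal L(v),\ |c_j(v)-c|\le1\}.$$

Let $\mathcal B$ be the family of these pairs with both sides nonempty, indexed by $(K,c)$. The level of a pair is the level of $K$. All indices in a pair of level $j$ have scale at most $j$.

**Proposition 5.** *The members of $\mathcal B$ are bicliques, and they cover every close conflicting pair. Each index belongs to at most $13r\ell$ of them.*

*Proof.* If $u\in A(K,c)$ and $v\in B(K,c)$, then $\phi(u)>\phi(v)$ and $\phi(u)\notin F(v)$. Hence $u$ and $v$ conflict.

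Let $u,v$ be close and conflicting. By (3) their colors differ, say $\phi(u)>\phi(v)$. Put $j=\sigma(u)\ge\sigma(v)$. Suppose that some $w$ compatible with $v$ has the same color as $u$. Both $u$ and $w$ have scale $j$ and are close to $v$, so $|c_j(u)-c_j(w)|\le2$. Then (3) gives $w=u$, a contradiction. Therefore $\phi(u)\notin F(v)$.

By Lemma 3, some $K\in\mathcal L(v)$ contains $\phi(u)$. Its level $j'$ is at least $j$, so the biclique indexed by $(K,c_{j'}(u))$ covers $uv$.

Finally, an index belongs to at most $r\ell$ sets $A(K,c)$ and to at most $3\cdot4r\ell$ sets $B(K,c)$. ∎

Two bicliques *clash* if an index in one is compatible with an index in the other. If bicliques $\{A_i,B_i\}$ pairwise do not clash, then $\{\bigcup_iA_i,\bigcup_iB_i\}$ is again a biclique.

**Proposition 6.** *A member of $\mathcal B$ of level $j$ clashes with at most $127r^2\ell$ members of level at least $j$.*

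*Proof.* Fix a member $(K,c)$ of level $j$. Its indices occur only in the level-$j$ cells $c-1,\dots,c+2$. Let $W$ be the set of indices of scale at least $j$ that occur in cells $c-2,\dots,c+3$. Proposition 3 gives $|W|\le6r$.

Let $(K',c')$ have level $j'\ge j$ and clash with $(K,c)$. Then it contains an index $w$ that occurs in one of the cells $c-1,\dots,c+2$.

If $\sigma(w)\ge j$, then $w\in W$. By Proposition 5, this case accounts for at most $78r^2\ell$ bicliques.

Suppose that $\sigma(w)<j$. Then $|c_j(w)-c|\le2$, and $w$ occurs only in cells $c-2,\dots,c+3$. The parent $P$ of $K'$ meets $F(w)$. Indeed, if $w\in A(K',c')$ then $\phi(w)\in P$, and if $w\in B(K',c')$ this follows from the definition of $\mathcal L(w)$. Choose $w'$ compatible with $w$ such that $\phi(w')\in P$.

- If $\sigma(w')\ge j$, then $w'\in W$.
- If $\sigma(w')<j$, then $\phi(w')<3rj\le\max K'$, so the interval $P$ contains $3rj$.

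In either case, $P$ meets the fixed set $\phi(W)\cup\{3rj\}$. There are thus at most $7r\ell$ choices for $P$, and at most $7r^2\ell$ for $K'$. Given $K'$, the level $j'$ is known, and

$$|c'-c_{j'}(w)|\le1,\qquad \big|c_{j'}(w)-\lfloor c/2^{j'-j}\rfloor\big|\le2 .$$

This leaves at most seven choices for $c'$. The second case therefore accounts for at most $49r^2\ell$ bicliques. ∎

**Algorithm 1** (a biclique cover from a junction tree).

1. Order $\mathcal S$ as in Proposition 3, and construct $\mathcal B$.
2. Process $\mathcal B$ in nonincreasing order of level. Put each biclique into the first class containing no biclique that clashes with it, opening a new class if necessary.
3. Merge each class into one biclique.
4. Return the merged bicliques and the bicliques of Proposition 4.

*Proof of Theorem 1.* By Propositions 4 and 5, Algorithm 1 returns a cover. By Proposition 6, it opens at most $128r^2\ell$ classes. Since $r=156k$ and $q\ge\sqrt k$, we have $\ell=O(1+\log\log d/\log k)$. We may assume $k\le|J|$, and $|\mathcal B|\le13r\ell|J|$, so all steps take polynomial time. Proposition 1 gives the formulation. ∎

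**Remark 1.** The constants are large, and we have not optimized them. One can always use the smaller of this cover and the cover of size $d-1$ from [12].

## 5 When a Junction Tree Requires Many Bicliques

Let $\tau(d,k)$ be the maximum of $\operatorname{bc}(\mathcal S)$ over irredundant collections of $d$ sets of size at most $k$ that admit junction trees.

**Theorem 2.** *For all sufficiently large $k$ and all $d$ with $\log d\ge k^{3/2}\log k$, we have $\tau(d,k)\ge\log d+k^2/60$.*

**Corollary 1.** *Under the same assumptions,*

$$\log d+k^2/60\ \le\ \tau(d,k)\ \le\ \log d+O\big(k^2+\sqrt{\log d}\,\big).$$

*If also $\log d\le k^C$ for a constant $C$, then $\tau(d,k)=\log d+\Theta(k^2)$.*

The corollary follows from Theorems 1 and 2. For its first upper bound, treat the cases $\log d\le k^5$ and $\log d>k^5$ separately.

To prove Theorem 2, we first construct a constraint in which some index must belong to $\Omega(k)$ bicliques (Proposition 7). We then nest this constraint $\Omega(k)$ times. The following observation, also used in [10], makes the contributions add up.

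**Lemma 4.** *If $y$ is compatible with every index of $U\subseteq J$, then a biclique containing $y$ covers no conflict within $U$.*

*Proof.* The side opposite to $y$ is disjoint from $U$. ∎

Let $s\ge7$, $m:=s^2$ and $D:=2s^7$. Given $s$-element subsets $X_1,\dots,X_D$ of $[m]$, we define a collection $\mathcal G$ indexed by the strings $x$ over $[D]$ of length at most $s$. Starting with $Z_\emptyset:=\emptyset$, put

$$Z_{xi}:=Z_x\cup(\{x\}\times X_i),\qquad S_x:=\begin{cases}Z_x\cup(\{x\}\times[m]),&|x|<s,\\ Z_x\cup\{y_x\},&|x|=s,\end{cases}$$

where each $y_x$ is a new index.

The tree of strings is a junction tree of $\mathcal G=\{S_x\}$. There are at most $2D^s$ sets, each of size at most $2m$. The collection is irredundant, because only $S_x$ contains all the indices introduced at $x$. If $x'i$ is a prefix of a leaf $x$, then $y_x$ is compatible with $(x',a)$ exactly when $a\in X_i$.

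**Proposition 7.** *The sets $X_1,\dots,X_D$ can be chosen so that, in every cover for $\mathcal G$ with at most $m^2$ bicliques, some $y_x$ belongs to more than $m/6$ bicliques.*

*Proof.* Let $\Lambda$ be the set of subcubes of $\{0,1\}^{m^2}$ of codimension at most $b:=\lfloor m/6\rfloor$. Then

$$|\Lambda|\le(2m^2+1)^b\le s^{5b}<s^{s(s-1)}.$$

A *frame* is an $m$-tuple of subcubes of $\{0,1\}^{m^2}$. The *trace* of a subcube on a frame is the set of $a\in[m]$ for which it meets the $a$-th member of the frame.

A *history* consists of fewer than $s$ frames, each with a prescribed trace, followed by one last frame. Its *survivors* are the members of $\Lambda$ having all the prescribed traces. The number of histories is at most

$$s\,(3^{m^3}2^m)^s<2^{D}.$$

Call an $s$-element set $X\subseteq[m]$ *good* for a history if at most a fraction $2/\binom ms$ of the survivors have trace $X$ on the last frame. At least half of all $s$-element sets are good. Choose $X_1,\dots,X_D$ independently and uniformly. For a fixed history, the probability that none is good is at most $2^{-D}$. By the union bound, we can fix a choice in which every history has a good $X_i$.

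Take a cover with at most $m^2$ bicliques, and pad it with empty bicliques to size $m^2$. Descend the tree of strings from its root. At $x'$, use the subcubes of $(x',1),\dots,(x',m)$ as the last frame. Choose $X_i$ good for the current history, prescribe the trace $X_i$ on this frame, and move to $x'i$.

After $s$ steps we reach a leaf $x$. Since $\binom ms\ge s^s$, the number of members of $\Lambda$ with all $s$ prescribed traces is at most

$$|\Lambda|\,(2/s^s)^s\le|\Lambda|\,s^{-s(s-1)}<1 .$$

The subcube $C_{y_x}$ has all these traces. It is therefore not in $\Lambda$, and its codimension exceeds $m/6$. ∎

*Proof of Theorem 2.* Put $s=\lfloor\sqrt{k/3}\rfloor$, and let $\mathcal G_1:=\mathcal G$ be as in Proposition 7. To form $\mathcal G_{i+1}$, start with $\mathcal G$. For each leaf $x$, take a copy of $\mathcal G_i$ on new indices, add $y_x$ to all its sets, and join its junction tree to $S_x$.

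Each $\mathcal G_i$ is irredundant, admits a junction tree, and has sets of size at most $2m+i-1$. Also,

$$|\mathcal G_i|\le(3D^s)^i\le s^{8si}.$$

We claim that $\operatorname{bc}(\mathcal G_i)\ge im/6$ for $i\le m$. Covers with more than $m^2$ members satisfy this bound, so consider a smaller cover. The conflict graphs of $\mathcal G$ and of the attached copies are induced subgraphs of the conflict graph of $\mathcal G_i$. By Proposition 7, some $y_x$ belongs to more than $m/6$ bicliques, which settles $i=1$. For $i>1$, Lemma 4 shows that none of these bicliques covers a conflict in the copy of $\mathcal G_{i-1}$ attached at $x$. The claim follows by induction.

Our assumption on $d$ gives $d\ge s^{8s^3}\ge|\mathcal G_m|$. Take $n:=\lfloor d/|\mathcal G_m|\rfloor$ disjoint copies of $\mathcal G_m$. For each copy, add a new index, its *apex*, to all of its sets. Add singletons on new indices until there are exactly $d$ sets, and join all the trees into one. The result is irredundant, admits a junction tree, and has sets of size at most $3m\le k$.

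In any cover, the subcubes of the $n$ apexes are pairwise disjoint, so one of them has codimension at least $\log n$. Applying Lemma 4 to that apex gives

$$\tau(d,k)\ge\log n+\frac{m^2}6\ge\log d-1-8s^3\log s+\frac{s^4}6=\log d+\Big(\frac1{54}-o(1)\Big)k^2 .\qquad∎$$

**Remark 2.** When $\log d$ is superpolynomial in $k$, our bounds on $\tau(d,k)-\log d$ differ by a factor $O(\log\log d/\log k)$. We do not know whether this difference is bounded for fixed $k$.

## 6 Biclique Covers for Generalized Special Ordered Sets

Let $N>k\ge2$ and $d=N-k+1$. The index sets of $\mathrm{SOS}\,k(N)$ are $S^i=[i,i+k-1]$ for $i\in[d]$. Two indices conflict exactly when they differ by at least $k$. We write $\operatorname{bc}_k(N)$ for the biclique cover number.

**Theorem 3.** *We have*

$$\operatorname{bc}_k(N)\le k-2+\Big\lceil\log\Big\lceil\frac d{k-1}\Big\rceil\Big\rceil+2\lceil\log_5(k-1)\rceil. \tag{4}$$

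*If $d\ge k$, then $\operatorname{bc}_k(N)\ge k-1+\log\lfloor d/k\rfloor$. Consequently, for $d\ge k$,*

$$k+\log d-\log k-2\ \le\ \operatorname{bc}_k(N)\ \le\ k+\log d-0.138\log k+O(1).$$

For example, (4) gives 8 binary variables for $\mathrm{SOS}\,6(25)$, whereas (1) gives 9.

As in [9], we group consecutive indices and use $\mathrm{SOS}\,2$ on the groups. The saving comes from alternating between two rules for adjacent groups. Let $\pi_\rho$ be the word $1212$ for even $\rho$ and the word $1122$ for odd $\rho$.

**Lemma 5.** *For every $\rho$ and every nonempty interval $I\subseteq[4]$, there is an $e\in I$ such that $\pi_\rho(e')\ne\pi_\rho(e)$ for all $e'<e$ in $I$, and $\pi_{\rho+1}(e')\ne\pi_{\rho+1}(e)$ for all $e'>e$ in $I$.*

*Proof.* If $|I|\le2$, take $e=\max I$ for even $\rho$ and $e=\min I$ for odd $\rho$. If $|I|\ge3$, take $e=2$ for even $\rho$ and $e=3$ for odd $\rho$. ∎

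*Proof of Theorem 3.* Put $n=k-1$ and $f=\lceil\log_5n\rceil$. Renumber the indices from zero, and write $\rho n+a$ as $(\rho,a)$, with *row* $\rho$ and *column* $a\in[0,n-1]$. There are $\lceil d/n\rceil+1$ rows.

Indices whose rows differ by at least two conflict. By Proposition 2, these pairs are covered by $\lceil\log\lceil d/n\rceil\rceil$ bicliques. The remaining conflicts are the pairs $(\rho,a),(\rho+1,b)$ with $a<b$. We cover them with $2f+n-1$ bicliques.

Start with empty bicliques, each having one marked side. Store one in each *register* $(i,1),(i,2)$ for $0\le i<f$, and one on each *shelf* $1,\dots,n-1$. Scan the indices in increasing order, and do the following at $(\rho,p)$.

1. If $p\ge1$, let $i$ be the position of the lowest nonzero base-5 digit of $p$, and let $e\in[4]$ be that digit. Exchange the contents of shelf $p$ and register $(i,\pi_\rho(e))$. Switch the marked side of the biclique placed on the shelf.
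2. Add $(\rho,p)$ to the marked side of every biclique in a register.

A biclique shelved at index $v$ has received no index larger than $v-1$, and it returns at index $v+n$. Thus indices on opposite sides differ by at least $n+1=k$, and the construction does give bicliques.

Consider $(\rho,a)$ and $(\rho+1,b)$ with $a<b$. Let $i$ be the highest base-5 position at which $a$ and $b$ differ, with digits $\alpha<\alpha'$. The columns in $[a+1,b]$ that use register $(i,1)$ or $(i,2)$ are exactly

$$p_e=5^{i+1}\lfloor a/5^{i+1}\rfloor+e\,5^i,\qquad e\in I:=[\alpha+1,\alpha'].$$

Choose $e$ by Lemma 5. By its first property, the biclique shelved at $(\rho,p_e)$ has been in its register since $(\rho,a)$ was added. It returns at $(\rho+1,p_e)$ with the other side marked. By the second property, it stays in its new register until $(\rho+1,b)$ is added. It therefore covers the pair, which proves (4).

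For the lower bound, return to the indices $[N]$. We use the pairs $\{i,i+k\}$, which give the bound $\min\{k,N-k\}$ of [9], together with a volume count. For each $i\in[d-1]$, choose a biclique $\beta_i$ covering $\{i,i+k\}$.

By Lemma 4, no index strictly between $i$ and $i+k$ belongs to $\beta_i$. In particular, $\beta_i\ne\beta_{i'}$ when $0<i'-i<k$. Each $v\in[k,d]$ is therefore absent from the $k-1$ distinct bicliques $\beta_{v-k+1},\dots,\beta_{v-1}$, and $|C_v|\ge2^{k-1}$. The subcubes $C_k,C_{2k},\dots,C_{\lfloor d/k\rfloor k}$ are pairwise disjoint. Hence a cover of size $t$ satisfies $2^t\ge\lfloor d/k\rfloor2^{k-1}$.

The final estimates follow from $\lfloor d/k\rfloor\ge d/(2k)$ and $1-2/\log5>0.138$. ∎

## 7 Ideal Formulations of Generalized Special Ordered Sets with Fewer Binary Variables

Theorem 3 shows that pairwise IB formulations cannot avoid the term $k$ in (1). We now remove that term by allowing inequalities that involve several binary variables.

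**Theorem 4.** *Let $N>k\ge2$, $d=N-k+1$ and $p=\min\{d,4k\}$. Then $\mathrm{SOS}\,k(N)$ has an ideal, non-extended formulation with at most $\log d+\log\log k+O(1)$ binary variables and $O(p\log p+\log d)$ inequalities besides variable bounds.*

The construction is an embedding formulation [13] whose inequalities we can list explicitly. It uses the even and odd vertices of a cube, with a few vertices added or removed. Related set systems appear in the enumeration of delta-matroids [6]. Cubes with deleted vertices are studied in [2].

Let $J=J_0\cup J_1$ be a partition, and let $W_1,\dots,W_p\subseteq J$. Let $n\ge2$, and let $h_1,\dots,h_p\in\{0,1\}^n$ be *codewords* of odd weight at pairwise distance at least 4. Define

$$Y_v:=\begin{cases}\{\text{even words}\}\cup\{h_i:v\in W_i\},&v\in J_0,\\ \{\text{odd words}\}\setminus\{h_i:v\notin W_i\},&v\in J_1.\end{cases}$$

For a word $y$, the set $\{v:y\in Y_v\}$ equals $J_0$ if $y$ is even, $W_i$ if $y=h_i$, and $J_1$ otherwise.

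Let $\mathcal F$ consist of all vertices of $[0,1]^n$ and all edges incident with a codeword. Write $\operatorname{dist}$ for the $\ell_1$ distance. For a face $F$, the function $y\mapsto\operatorname{dist}(y,F)$ is affine on the cube. Consider the linear system

$$y\in[0,1]^n,\qquad \operatorname{dist}(y,F)\ge\sum_{v\in J}\lambda_v\operatorname{dist}(Y_v,F)\qquad(F\in\mathcal F). \tag{5}$$

**Lemma 6.** *For each $\lambda\in\Delta^J$, the set of solutions $y$ of (5) is $\sum_v\lambda_v\operatorname{conv}(Y_v)$.*

The proof is in Appendix A.

*Proof of Theorem 4.* Divide $J=[N]$ into $R=\lceil N/k\rceil$ groups of $k$ consecutive indices, the last possibly shorter. Let $J_0$ and $J_1$ be the unions of the even-numbered and odd-numbered groups. For $i\in[p]$, let $W_i$ be the union of all $S^a$ with $a\equiv i\pmod{4k}$.

Let $n$ be the least positive integer with $2^n\ge4np$. Then $n\ge2$ and $2^n<8np$, so $n\le\log p+\log\log p+O(1)$. Codewords exist by the usual Hamming construction. Assign distinct vectors of $\mathbb F_2^{\lceil\log n\rceil}$ to the coordinates, and classify the odd words by the sum of the vectors on their support. Some class has at least $2^{n-2}/n\ge p$ members. No two of them are at distance 2, so all their distances are at least 4.

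Apply Proposition 2 to the groups, obtaining $t=\lceil\log(R-1)\rceil$ bicliques that cover the pairs of indices in distinct, nonconsecutive groups. Our formulation consists of (2) for these bicliques, the system (5), and $y\in\{0,1\}^n$. Let $C_v\subseteq\{0,1\}^t$ be the subcubes defined by these bicliques.

*Ideality.* For fixed $\lambda$, the relaxation of (2) says that $z\in\sum_v\lambda_v\operatorname{conv}(C_v)$. By Lemma 6, the full relaxation is therefore

$$\operatorname{conv}\{(e_v,y,z):v\in J,\ y\in Y_v,\ z\in C_v\},$$

where $e_v$ is a unit vector. All its vertices are integral.

*Validity.* Let $U$ be the support of $\lambda$. A binary $z$ satisfying (2) exists exactly when $U$ lies in two consecutive groups. A vertex of the cube is a convex combination only of itself. Hence, by Lemma 6, a binary $y$ satisfying (5) exists exactly when $U$ is contained in $J_0$, in $J_1$, or in some $W_i$.

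Every subset of a set $S^a$ meets both conditions. Conversely, suppose that $U$ meets both. If $U\subseteq J_0$ or $U\subseteq J_1$, then $U$ lies in one group, and hence in some $S^a$. If $U\subseteq W_i$, then $U$ meets only one of the intervals forming $W_i$. This is because those intervals are more than $3k$ apart, while $U$ has diameter less than $2k$.

*Size.* We have $R-1=\lceil(d-1)/k\rceil$, so $(R-1)p\le8d$. Thus $t+n\le\log d+\log\log k+O(1)$. The number of inequalities is $2t+2^n+np=O(\log d+p\log p)$. ∎

The number of binary variables in Theorem 4 is within $\log\log k+O(1)$ of the minimum $\lceil\log d\rceil$. The next proposition, proved in Appendix B, shows that the term $p\log p$ is within a factor $O(\log p)$ of what is necessary.

**Proposition 8.** *Every non-extended formulation of $\mathrm{SOS}\,k(N)$ with binary auxiliary variables has at least $\min\{k,d-1\}$ inequalities besides $\lambda\in\Delta^N$ and variable bounds. Here an equation counts as two inequalities.*

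## References

1. N. Alon. Covering graphs by the minimum number of equivalence relations. *Combinatorica* 6 (1986).
2. G. Angulo, S. Ahmed, S. S. Dey, V. Kaibel. Forbidden vertices. *Math. Oper. Res.* 40 (2015).
3. E. Balas. Disjunctive programming. *Ann. Discrete Math.* 5 (1979).
4. E. M. L. Beale, J. A. Tomlin. Special facilities in a general mathematical programming system for non-convex problems using ordered sets of variables. *Proc. Fifth International Conference on Operational Research* (1970).
5. S. N. Bhatt, F. R. K. Chung, F. T. Leighton, A. L. Rosenberg. Efficient embeddings of trees in hypercubes. *SIAM J. Comput.* 21 (1992).
6. D. Funk, D. Mayhew, S. D. Noble. How many delta-matroids are there? arXiv:1609.08244.
7. C. Gavoille, A. Labourel. Shorter implicit representation for planar graphs and bounded treewidth graphs. *Proc. ESA* (2007).
8. V. Heun, E. W. Mayr. Embedding graphs with bounded treewidth into their optimal hypercubes. *J. Algorithms* 43 (2002).
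9. J. Huchette, J. P. Vielma. A combinatorial approach for small and strong formulations of disjunctive constraints. *Math. Oper. Res.* 44 (2019). arXiv:1607.04803.
10. J. R. Johnson, K. Markström. Turán and Ramsey properties of subcube intersection graphs. arXiv:1110.4283.
11. B. Lyu, I. V. Hicks. Maximal clique and edge-ranking bounds of biclique cover number. arXiv:2302.12775.
12. B. Lyu, I. V. Hicks, J. Huchette. Modeling combinatorial disjunctive constraints via junction trees. arXiv:2205.06916.
13. J. P. Vielma. Embedding formulations and complexity for unions of polyhedra. *Management Sci.* 64 (2018).
14. J. P. Vielma, G. L. Nemhauser. Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Math. Program.* 128 (2011).

## Appendix A. Proof of Lemma 6

Every point of $\sum_v\lambda_v\operatorname{conv}(Y_v)$ satisfies (5), since the distance functions are affine on the cube.

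Conversely, let $y$ satisfy (5). Up to an additive constant, every linear function on the cube has the form $\psi(y)=\sum_lw_l|y_l-x_l|$, with $x\in\{0,1\}^n$ and $w\ge0$. By separation, it suffices to prove that

$$\psi(y)\ge\sum_v\lambda_v\min_{Y_v}\psi. \tag{6}$$

Put $\mu=\min_lw_l$.

*Case 1: $x$ is neither a codeword nor adjacent to one.* Each $Y_v$ contains $x$ or contains all neighbors of $x$. Hence $\min_{Y_v}\psi\le\mu\operatorname{dist}(Y_v,x)$. Since $\psi(y)\ge\mu\operatorname{dist}(y,x)$, inequality (5) for the vertex $x$ gives (6).

*Case 2: $x$ is a codeword or is adjacent to one.* This codeword is unique; call it $h_*$. If $x\ne h_*$, let $i$ be the coordinate in which they differ. If $x=h_*$, choose $i$ with $w_i=\mu$. Let $F\in\mathcal F$ be the edge at $x$ in direction $i$, and put $\nu=\min_{l\ne i}w_l\ge\mu$. Then

$$\psi(y)\ge\mu\operatorname{dist}(y,x)+(\nu-\mu)\operatorname{dist}(y,F).$$

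By (5) for $x$ and $F$, it remains to check that every $v$ satisfies

$$\min_{Y_v}\psi\le\mu\operatorname{dist}(Y_v,x)+(\nu-\mu)\operatorname{dist}(Y_v,F). \tag{7}$$

This holds as in Case 1 if $Y_v$ contains $x$ or all its neighbors. Otherwise, $v\in J_1$ and $h_*\notin Y_v$, and there are two possibilities.

- If $x\ne h_*$, then $Y_v$ contains neither end of $F$, but contains all neighbors of $x$ other than $h_*$. The left side of (7) is at most $\nu$, and the right side equals $\nu$.
- If $x=h_*$, then $Y_v$ contains no word within distance 1 of $x$, and contains every word at distance 2. The left side is at most $\mu+\nu$, and the right side equals $2\mu+(\nu-\mu)$.

This proves (7), and hence (6). ∎

## Appendix B. Proof of Proposition 8

Fix $i$ with $2\le i\le\min\{d,k+1\}$. There are finitely many values of the binary vector $z$, and the corresponding polyhedra in $\lambda$ cover $Q(S^i)$. One of them, at $z=\bar z$, therefore contains a relatively open neighborhood in $Q(S^i)$ of a point $\bar\lambda$ with support $S^i$.

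For every small $\varepsilon>0$, the point $(1-\varepsilon)\bar\lambda+\varepsilon e_{i-1}$ violates $\mathrm{SOS}\,k(N)$. Hence some inequality $a^\top\lambda+b^\top z\le\gamma$ is tight at $(\bar\lambda,\bar z)$ and has $a_{i-1}>a^\top\bar\lambda$. It is valid on the neighborhood and tight at $\bar\lambda$, so $a$ is constant on $S^i$. Thus

$$a_{i-1}>a_i=a_{i+1}=\dots=a_{i+k-1}.$$

This inequality is not a variable bound. Since $k\ge2$, such a bound could only be $\lambda_{i-1}\le0$, which is invalid.

If $i<i'\le k+1$, then $i'-1,i'\in S^i$, so the inequality chosen for $i$ has $a_{i'-1}=a_{i'}$. It therefore differs from the inequality chosen for $i'$. This gives $\min\{k,d-1\}$ distinct inequalities. ∎
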